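# The Small-Step Limit of the Lagrange Multiplier Method with Variable Splitting: Reflection, Jumps and Barrier Crossing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear Lagrange multiplier scheme with variable and operator splitting (LLM-VOS) of Li, Liu, Mao, Wei and Zhao was derived as a discretization of the heavy-ball flow. We ask what it converges to as the time step tends to zero, and prove that in general the limit is not that flow. The scheme follows the flow until the objective rises at the rate $\|\dot x\|^2$. What happens next is governed by the sharp curvature threshold $(1+\eta)(1+5\eta)$, where $\eta$ is the damping. For convex objectives below the threshold, the iterates converge to an obliquely reflected flow with exact order $\sqrt{\Delta t\log(1/\Delta t)}$. Above it, they can jump by a distance independent of the step size. These jumps cross barriers of arbitrary height: we give double-well functions on which the flow is trapped, while the scheme converges to the global minimizer for every sufficiently small step. We also identify the limit of the relaxed scheme.

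**Key words.** Second-order inertial flow; Lagrange multiplier; variable splitting; Skorokhod problem; singular limit

## 1. Introduction

Many optimization algorithms are obtained by discretizing a dissipative differential equation, and their behavior is then explained through that equation [9, 14, 17]. The Lagrange multiplier (LM) approach of Cheng et al. [2] adds a scalar unknown that enforces an energy law at the discrete level. The multiplier equals one along exact solutions, so it is expected to become invisible as the step size tends to zero.

Recently, Li et al. [13] combined a linear version of this approach with the variable and operator splitting (VOS) of Chen et al. [1]. They obtained the LLM-VOS scheme and a relaxed variant, RVOS. They proved that a modified pseudo-energy decreases, and that LLM-VOS approaches stationary points if the multiplier stays away from zero. They also observed that the VOS methods are sometimes much faster than their unsplit counterparts, and left this unexplained.

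One of their experiments suggests that the differential equation is not the whole explanation. On the Rastrigin function, RVOS travels a distance of about $4.95$ in $817$ steps of size $10^{-4}$, that is, in time $0.082$. The initial velocity is not reported, but the flow started from rest would need time at least $0.43$. This leads to our question: *what do these schemes converge to as the step size tends to zero?*

Several earlier works are close to it.

Cheng et al. [3] proved error estimates for the original LM scheme away from the times at which the multiplier equation degenerates. L. Li et al. [12] showed that an auxiliary-variable splitting can converge to a modified smooth equation. Our concern is the passage through the degenerate set, where the limit ceases to be smooth.

Krupa and Szmolyan [10], and Engel and Kuehn [7] for the Euler map, studied the alternative between a jump and an exchange of stability at a transcritical point of a fast-slow system. We find a similar alternative, although the underlying equation has no fast scale and the scheme itself creates one.

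Damian et al. [6] discovered a feedback loop that holds gradient descent at its stability boundary. Their model of this loop has the same square-root-of-logarithm amplitude as ours. It led to the complementarity models of Cohen et al. [4] and of Regis and Chewi [15]. The coupling theorem in [6] covers a bounded number of oscillations and assumes a lower bound on the unstable component. For LLM-VOS we derive the lower bound and prove a sharp error estimate on fixed time intervals. The stability boundary here also does not depend on the step size.

Finally, velocity resets have been built into heavy-ball systems by design, for example by Le and Teel [11]. Here they arise unintentionally and move the position as well.

Consider the problem
$$\min_{x\in\mathbb R^N}f(x),\tag{1.1}$$
where $f\in C^3(\mathbb R^N)$ and $f^*=\inf f>0$. As in [13], positivity is arranged by adding a constant to $f$. For a constant $\eta>0$, the heavy-ball flow is
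$$\ddot x+\eta\dot x=-\nabla f(x).\tag{1.2}$$
It dissipates the pseudo-energy $\mathcal E=f(x)+\frac12\|\dot x\|^2$. Hence neither the flow nor the limit of a convergent discretization can cross a barrier higher than the initial value of $\mathcal E$. We put
$$L_\eta=(1+\eta)(1+5\eta).$$

Our results are the following.

- **Reflection.** Suppose that $-I\prec\nabla^2f\preceq LI$ with $L<L_\eta$, and that the added constant is large enough. Then LLM-VOS converges on every finite time interval to the heavy-ball flow reflected at the surface $(\nabla f(x),v)=\|v\|^2$. The order is $\sqrt{\Delta t\log(1/\Delta t)}$. Neither this order nor the constant $L_\eta$ can be improved.
- **Jumps and barrier crossing.** If the flow meets the surface where the curvature is large, the iterates jump. We determine where they land and how they continue. The jump can cross an arbitrarily high barrier and change the minimizer that the scheme finds.
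- **The relaxed scheme.** RVOS converges to a different differential equation from the outset. That equation dissipates energy faster than (1.2) during descent. RVOS also jumps, at a different surface.

Section 2 expands the scheme and introduces the reflected flow. Section 3 proves the convergence theorems. Section 4 applies them to quadratic and double-well functions, and Section 5 states what remains open.

## 2. The LLM-VOS scheme and the reflected flow

We write $h=\Delta t\in(0,1)$. The letters $c,C$ denote positive constants independent of $h$ and of the iteration index.

### 2.1. The LLM-VOS and RVOS schemes

Let $X=(x,v)$, $y=x+v$ and $\mathcal E(X)=f(x)+\frac12\|v\|^2$. A superscript $k$ on a function denotes its value at $X^k$. In terms of the modified pseudo-energy $R^k$, Algorithm 4 of [13] reads
$$z^{k+1}=\frac{v^k-h(1-h)\nabla f(x^k)}{1+h^2+h(1-h)\eta},\tag{2.1a}$$
$$\xi^{k+1}\mathcal E^k+h\eta(\xi^{k+1})^2\|z^{k+1}\|^2=R^k,\qquad \xi^{k+1}>0,\tag{2.1b}$$
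$$v^{k+1}=\xi^{k+1}z^{k+1},\qquad y^{k+1}=y^k+h\xi^{k+1}\big((1-\eta)z^{k+1}-\nabla f(x^k)\big),\tag{2.1c}$$
$$R^{k+1}=\xi^{k+1}\mathcal E^k=R^k-h\eta\|v^{k+1}\|^2,\tag{2.1d}$$
with $x^{k+1}=y^{k+1}-v^{k+1}$. RVOS, which is Algorithm 5 of [13], replaces (2.1d) by
$$R^{k+1}=\min\{R^k,\mathcal E^{k+1}\}.\tag{2.2}$$
The standard initialization is $R^0=\mathcal E^0$. We allow any $R^0>0$, so that our theorems can be applied one after another along a trajectory.

**Remark 2.1.** Equation (2.12b) of [13] has $y^{k+1}-x^k$ where Algorithm 4 has $v^{k+1}$. We follow the algorithm. We take $v^0=y^0-x^0$, in agreement with all later steps. The opposite sign printed there makes no difference for a start from rest.

At $h=0$, the step (2.1) is not the identity. It is the map
$$(y,v,R)\mapsto\big(y,\ (R/\mathcal E)\,v,\ R\big).\tag{2.3}$$
Thus the length of $v$, and with it $x=y-v$, can change by order one in a single step. On bounded sets, $y$ and $R$ change by $O(h)$ per step. So does $v/\|v\|$ away from $v=0$.

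### 2.2. Expansion of the multiplier

Write $g=\nabla f(x)$, $H=\nabla^2f(x)$ and $A=-g-\eta v$. Define
$$F(X)=(v,A),\qquad G(X)=(-v,v),\qquad a(X)=\nabla\mathcal E\cdot G=\|v\|^2-(g,v).$$
The flow (1.2) is $\dot X=F(X)$, while $G$ rescales $v$ at fixed $y$. Set $a_F=\nabla a\cdot F$, and
$$a_G=\nabla a\cdot G=a+\|v\|^2+(Hv,v),$$
$$D=\tfrac32\|g\|^2+(4\eta-2)(g,v)+\big(1-\eta+\tfrac52\eta^2\big)\|v\|^2-\tfrac12(Hv,v).$$
On the surface $\Sigma=\{a=0,\ v\ne0\}$ we have $\|g-v\|^2=\|g\|^2-\|v\|^2$, and therefore
$$a_F=\|g-v\|^2-\eta\|v\|^2-a_G,\qquad 2D=L_\eta\|v\|^2+3\|g-v\|^2-(Hv,v).\tag{2.4}$$

Let $\varepsilon^k=\xi^{k+1}-1$, which is determined by $(X^k,R^k)$. The standard initialization gives $\varepsilon^0=O(h)$.

**Lemma 2.1 (One-step expansion).** *For $X^k$ in a compact set and $|\varepsilon^k|\le1$, LLM-VOS satisfies*
$$X^{k+1}=X^k+hF^k+\varepsilon^kG^k+O(h^2+h|\varepsilon^k|),\tag{2.5}$$
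$$\mathcal E^{k+1}-\mathcal E^k=-h\eta\|v^k\|^2+\varepsilon^k\big(a^k+O(h+|\varepsilon^k|\|v^k\|)\big)-h^2\big(D^k+4\eta(v^k,A^k)\big)+O(h^3),\tag{2.6}$$
$$\varepsilon^{k+1}=m^k\varepsilon^k+h^2d^k,\qquad a^{k+1}=a^k+ha_F^k+b^k\varepsilon^k+O(h^2),\tag{2.7}$$
*where*
$$m^k=1-\frac{a^k}{\mathcal E^k}+O(h+|\varepsilon^k|\|v^k\|),\qquad d^k=\frac{D^k}{\mathcal E^k}+O(h),\qquad b^k=a_G^k+O(h+|\varepsilon^k|).$$
*Formulas (2.5) and (2.6) also hold for RVOS.*

*Proof.* We drop the index $k$. By (2.1a),
$$z^{k+1}=v+hA-h^2\big((1+\eta)A+v\big)+O(h^3).$$
By (2.1c), $X^{k+1}$ is affine in $\xi^{k+1}$. It equals $\hat X+\varepsilon(G+O(h))$, where
$$\hat v=z^{k+1},\qquad \hat x=x+hv+h^2(2A+v)+O(h^3).$$
This proves (2.5) and the formula for $a^{k+1}$.

In $\mathcal E(\hat X)-\mathcal E(X)$, the coefficient of $h$ is $-\eta\|v\|^2$. The coefficient of $h^2$ is
$$(g,2A+v)+\tfrac12(Hv,v)+\tfrac12\|A\|^2-(1+\eta)(v,A)-\|v\|^2=-D-4\eta(v,A).$$
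A Taylor expansion about $\hat X$ now gives (2.6).

Next, (2.1d) and (2.1b) at the following step give
$$\varepsilon^{k+1}\big(\mathcal E^{k+1}+h\eta(1+\xi^{k+2})\|z^{k+2}\|^2\big)=(1+\varepsilon)\mathcal E-\mathcal E^{k+1}-h\eta\|z^{k+2}\|^2.$$
Since $z^{k+2}=v+2hA+O(h^2+|\varepsilon|)$, the right side equals
$$\varepsilon\big(\mathcal E-a+O(h+|\varepsilon|\|v\|)\big)+h^2D+O(h^3).$$
Since $\xi^{k+2}\le2\mathcal E/f^*$, the bracket on the left equals $\mathcal E+O(h+|\varepsilon|\|v\|)$. It is also at least $f^*$. Division proves (2.7). ∎

The factor $1-a/\mathcal E$ plays the role of a parasitic root in the sense of Dahlquist [5]. It lies in $(-1,1)$ exactly when $0<a<2\mathcal E$. Along (1.2), this means
$$-2f(x)<\frac{d}{dt}f(x)<\|\dot x\|^2.$$
On a compact arc, the first inequality can be enforced by adding a constant to $f$. The second cannot.

### 2.3. The reflected flow

The *reflected flow* is
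$$\dot X=F(X)+\ell(t)G(X),\qquad a(X)\ge0,\quad \ell\ge0,\quad \ell\,a(X)=0.\tag{2.8}$$
Here $X$ is locally Lipschitz, $\ell$ is locally bounded, and the relations hold almost everywhere. Since $\ell a=0$, this flow has the same energy law $\dot{\mathcal E}=-\eta\|v\|^2$ as (1.2). The energy law therefore cannot distinguish the two flows.

Let $\theta(X)=(x+v,\ v/\|v\|)\in\mathbb R^N\times S^{N-1}$. The kernel of $d\theta$ is spanned by $G$, so $(\theta,a)$ are local coordinates wherever $a_G>0$.

We use Skorokhod's lemma [16]. Let $\psi$ be continuous with $\psi(t')\ge0$. There is exactly one continuous nondecreasing $\Lambda$ such that $\Lambda(t')=0$, $\psi+\Lambda\ge0$, and $\Lambda$ increases only where $\psi+\Lambda=0$. It is $\Lambda(t)=\max_{t'\le s\le t}(-\psi(s))_+$.

Consequently, where $a_G>0$, system (2.8) is equivalent to
$$\begin{aligned}\theta(X(t))&=\theta(X(t'))+\int_{t'}^t(d\theta\,F)(X(s))\,ds,\\ a(X(t))&=\psi(t)+\max_{t'\le s\le t}(-\psi(s))_+,\qquad \psi(t)=a(X(t'))+\int_{t'}^ta_F(X(s))\,ds.\end{aligned}\tag{2.9}$$
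On a short interval, the right side is a contraction in the supremum norm and takes Lipschitz values. Thus (2.8) has a unique local solution from every point with $a\ge0$ and $a_G>0$.

## 3. Convergence analysis

We treat in turn the motion before $\Sigma$ is reached, reflection, jumps, and the relaxed scheme. For a reference curve $X(t)$, put
$$e_k=\|X^k-X(kh)\|+|\varepsilon^k|,\qquad \delta=\sqrt{h\log(1/h)}.$$
The step $h$ is always sufficiently small. Rounding a time to the grid costs $O(h)$ and is done without comment. A *run* is a maximal set of consecutive indices with a given property.

An *inertial arc* is a solution of $\dot X=F(X)$ with $a<2\mathcal E$ on $[0,T]$ and $a>0$ on $(0,T]$ that starts in one of two ways. Either $a(X(0))>0$, or $v(0)=0$ and $g_0=\nabla f(x(0))\ne0$. In the second case we require the discrete initial velocity $v^0$ to lie in the convex cone
$$K=\{v:\ -(g_0,v)\ge\tfrac12\|g_0\|\|v\|\},$$
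which contains $0$.

**Theorem 3.1 (Inertial arcs).** *Along an inertial arc, LLM-VOS satisfies $\max_{kh\le T}e_k\le C(e_0+h)$ whenever $e_0+h$ is sufficiently small.*

*Proof.* Suppose that $e_j\le\rho$ for $j\le n$, where $\rho$ is small and fixed. We claim that $a^j\ge c\|v^j\|$. This follows from compactness, except near the initial time of a start from rest.

In that case, choose $\tau$ and $\rho$ so that $\|g^j-g_0\|\le\|g_0\|/4$ for $jh\le\tau$. Then $-g^j\in K$. The vector $v^{j+1}$ is a positive combination of $v^j$ and $-g^j$, so $v^j\in K$ by induction. Hence $a^j\ge-(g^j,v^j)\ge\frac14\|g_0\|\|v^j\|$, which proves the claim.

Also $a^j/\mathcal E^j\le2-c$. After decreasing $\rho$, (2.7) gives
$$|\varepsilon^{j+1}|\le(1-c\|v^j\|+Ch)|\varepsilon^j|+Ch^2.$$
It follows that $|\varepsilon^j|\le C(e_0+h)$ for $j\le n+1$. Summation then gives $\sum_{j\le n}\|v^j\||\varepsilon^j|\le C(e_0+h)$.

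By (2.5), the scheme is Euler's method for $F$ with perturbations of total size $C(e_0+h)$. The discrete Gronwall inequality yields $e_{n+1}\le C(e_0+h)<\rho$, which closes the induction. ∎

Just before the flow reaches $\Sigma$, the sign of $\varepsilon^k$ is fixed by the truncation error, whatever the initial error was.

**Lemma 3.2 (Sign of the multiplier).** *Consider an inertial arc, with $e_0\to0$ as $h\to0$. Suppose that $a<\mathcal E/2$ and $D\ne0$ at $X(T)$, and let $\sigma=\operatorname{sgn}D(X(T))$. Then $ch^2\le\sigma\varepsilon^k\le Ch^2$ for $k=\lfloor T/h\rfloor$.*

*Proof.* By Theorem 3.1, on a short interval $[T-\tau,T]$ we have $0\le m^j\le q<1$ and $c\le\sigma d^j\le C$. Solve the first recursion in (2.7). Its initial value contributes $O(q^{\tau/h})=o(h^2)$. Its forcing terms all have sign $\sigma$, and their total contribution has size between $ch^2$ and $Ch^2$. ∎

**Theorem 3.3 (Reflection).** *Let $X$ solve (2.8) on $[0,T]$, begin with an inertial arc, and satisfy $a<2\mathcal E$. Suppose that $a_G>0$ and $D>0$ at every positive time at which $a=0$. If $e_0\to0$ as $h\to0$, then*
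$$\max_{kh\le T}e_k\le C(e_0+\delta).$$
*If, in addition, the first such time $t_1$ is less than $T$ and $a_F(X(t_1))<0$, then*
$$\max_{kh\le T}\|X^k-X(kh)\|\ge c\delta.$$

*Proof.* The positive times with $a=0$ form a compact set. Cover it by finitely many disjoint closed intervals in $(0,T]$ on which $a_G>0$, $D>0$ and $a<\mathcal E/4$. Choose them so that $a>0$ at all endpoints other than $T$. Theorem 3.1 applies between these intervals, so it suffices to propagate the error across one of them, say $[t',t'']$.

Let $k_0=\lfloor t'/h\rfloor$. Then $a^{k_0}>0$, and $ch^2\le\varepsilon^{k_0}\le Ch^2$ by Lemma 3.2. Assume inductively that
$$\|X^j-X(jh)\|\le\rho,\qquad |\varepsilon^j|\le\delta,\qquad k_0\le j\le n,$$
with $\rho$ small and fixed. Then $m^j\in[\frac12,2]$ and $b^j,d^j\in[c,C]$. In particular, $\varepsilon^j\ge ch^2$ and $a^{j+1}\ge a^j-Ch$.

Choose $M$ so large that
$$\varepsilon^j\ge Mh\quad\Longrightarrow\quad c\varepsilon^j\le a^{j+1}-a^j\le C\varepsilon^j.\tag{3.1}$$
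Call such indices *active*. Steps 1–3 concern indices up to $n+1$.

**Step 1: $a^j\ge-C\delta$.** Consider a run with $a^j<-\delta$. Its first value is at least $-\delta-Ch$.

Within the run, $\varepsilon^j\le2Mh$ implies $\varepsilon^{j+1}\ge(1+c\delta)\varepsilon^j$, while $\varepsilon^j>2Mh$ implies $\varepsilon^{j+1}>Mh$. Since $\varepsilon^j\ge ch^2$, all indices of the run are active after at most $C\log(1/h)/\delta=C\delta/h$ steps. Until then $a^j$ loses at most $C\delta$. Afterwards it increases, by (3.1).

**Step 2: $\varepsilon^j\le C\delta^2$.** The successor of an inactive index has $\varepsilon\le Ch$. Thus every active run begins with $\varepsilon\le Ch$. Within such a run,
$$\varepsilon^{j+1}-\varepsilon^j\le(C\delta-a^j/\mathcal E^j)\,\varepsilon^j.$$
The right side is nonpositive when $a^j\ge C_1\delta$, for a suitable $C_1$. Otherwise it is at most $C\delta(a^{j+1}-a^j)$, by Step 1 and (3.1).

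Along the run, $a^j$ increases from a value at least $-C\delta$, in steps of size at most $C\delta$. The increments taken while $a^j<C_1\delta$ therefore sum to at most $C\delta$. Hence $\varepsilon^j\le Ch+C\delta^2\le C\delta^2$.

**Step 3: comparison with (2.9).** On a run with $a^j\ge\delta$, Step 2 gives $m^j\le1-c\delta$. Summing (2.7) over the run, we obtain
$$\sum\varepsilon^j\le C(\delta^2+h)/\delta\le C\delta.\tag{3.2}$$
Put
$$\psi^k=a^{k_0}+h\sum_{k_0\le j<k}a_F^j,\qquad \Lambda^k=\sum_{k_0\le j<k}b^j\varepsilon^j.$$
Then $a^k=\psi^k+\Lambda^k+O(h)$, and $\Lambda^k$ is nonnegative and nondecreasing.

Step 1 gives $\Lambda^k\ge\Lambda^j\ge-\psi^j-C\delta$ for $j\le k$. Conversely, let $j\le k$ be the last index with $a^j<\delta$. Step 2 and (3.2) give $\Lambda^k\le\Lambda^j+C\delta\le-\psi^j+C\delta$. If there is no such index, then $\Lambda^k\le C\delta$. Consequently,
$$a^k=\psi^k+\max_{k_0\le j\le k}(-\psi^j)_++O(\delta).$$

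Since $d\theta\,G=0$, (2.5) and Step 2 also give
$$\theta^{j+1}=\theta^j+h(d\theta\,F)^j+O(\delta^4).$$
These remainders sum to $O(\delta^4/h)=o(\delta)$.

The map $(\theta,a)$ has uniformly Lipschitz local inverses along the compact arc. Subtracting (2.9), we find
$$\|X^k-X(kh)\|\le C\Big(e_{k_0}+\delta+h\sum_{k_0\le j<k}\|X^j-X(jh)\|\Big).$$
Gronwall's inequality and Step 2 close the induction and prove the upper bound.

**Step 4: the lower bound.** Work on a short interval $[t_1-\tau,t_1+\tau]$ on which $a_F<0$. At its first index, $\varepsilon\le Ch^2$ by Lemma 3.2. Suppose that $a^j\ge-\gamma\delta$ throughout the interval, where $\gamma>0$ is small and fixed. We show by induction that $\varepsilon^j\le h^{5/4}$.

If this holds for $j<n$, then for these indices
$$a^{j+1}\le a^j-ch,\qquad m^j\le\exp(-a^j/\mathcal E^j+Ch).$$
At most $1+C\gamma\delta/h$ of them have $a^j<0$, and these come last. Any product of their factors $m^j$ is at most $Ch^{-C\gamma^2}$. The last $i$ indices with $a^j\ge0$ contribute a product of at most $C\exp(-chi(i-1))$. Solving (2.7) gives
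$$\varepsilon^n\le Ch^{2-C\gamma^2}\Big(\frac\delta h+\sum_{i\ge0}\exp(-chi(i-1))\Big)\le Ch^{1-C\gamma^2}\delta\le h^{5/4},$$
provided that $C\gamma^2<1/4$.

Thus $a^j$ decreases by at least $ch$ per step on the whole interval. It tends to zero at time $t_1$, so it is below a fixed negative number at time $t_1+\tau$. This contradicts our supposition. Hence $a^j<-\gamma\delta$ for some $j$, whereas $a(X(jh))\ge0$. ∎

**Theorem 3.4 (Global limit below the threshold).** *Suppose that $-I\prec\nabla^2f\preceq LI$ on $\mathbb R^N$, with $0<L<L_\eta$. Start LLM-VOS with $v^0=0$ and $R^0=f(x^0)$, where*
$$\nabla f(x^0)\ne0,\qquad \sqrt L\,\big(f(x^0)-f^*\big)<2f^*.\tag{3.3}$$
*Then (2.8) has a unique solution on $[0,\infty)$ with $X(0)=(x^0,0)$, and for every $T$,*
$$\max_{kh\le T}\|X^k-X(kh)\|\le C_T\sqrt{h\log(1/h)}.$$
*The positions $x^k$ converge on $[0,T]$ to the solution of (1.2) if and only if that solution satisfies $\frac d{dt}f(x)\le\|\dot x\|^2$ on $[0,T]$.*

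*Proof.* Any solution has $v(t)=-t\nabla f(x^0)+O(t^2)$. Thus $a>0$ for small $t>0$, and the solution begins as the solution of (1.2). On the set $\{a\ge0,\ v\ne0\}$ we have $a_G>0$, so Section 2.3 gives local existence and uniqueness there.

The upper Hessian bound implies $\|g\|^2\le2L(f-f^*)$. Since $\mathcal E$ decreases, $v$, $g$ and $\dot y=(1-\eta)v-g$ are bounded. Moreover, $a\ge0$ and $\ell\ge0$ give
$$\frac12\frac d{dt}\|v\|^2=-(g,v)+(\ell-\eta)\|v\|^2\ge-(1+\eta)\|v\|^2.$$
On each interval $[\tau,T]$ with $\tau>0$, the solution therefore stays in a compact subset of $\{a\ge0,\ v\ne0\}$. Hence it is global.

Next, $|(g,v)|\le\sqrt{2L(f-f^*)}\,\|v\|\le\sqrt L(\mathcal E-f^*)$. By (3.3),
$$2\mathcal E-a=2f+(g,v)\ge2f^*-\sqrt L\,\big(f(x^0)-f^*\big)>0.\tag{3.4}$$
By (2.4), $D>0$ on $\Sigma$. Theorem 3.3 now gives the error bound.

If $a\ge0$ along the solution of (1.2), then it solves (2.8) and is the limit. Conversely, suppose that the two flows have the same position. Both satisfy $\dot y=(1-\eta)(y-x)-\nabla f(x)$, so they have the same $y$ and $v$. Thus $a\ge0$ along (1.2). ∎

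By (2.4), $D<0$ on $\Sigma$ forces $a_G>0$ and $a_F<0$. A transversal contact with $a_GD\ne0$ therefore either has the signs required in Theorem 3.3 or satisfies $a_GD<0$. We turn to the second possibility.

For a point $X_1=(x_1,v_1)$ reached at time $t_1$, define
$$y_1=x_1+v_1,\qquad P(s)=(y_1-sv_1,\ sv_1),\qquad Q(s)=\mathcal E(P(s)),\qquad R_1=Q(1).$$
Then $sQ'(s)=a(P(s))$. If $X_1\in\Sigma$, then $Q'(1)=0$ and $Q''(1)=a_G(X_1)$. We also need the gradient flow
$$\dot Y=-\frac{R_1}{f(Y)}\nabla f(Y),\qquad Y(t_1)=y_1.\tag{3.5}$$
When $f(y_1)>R_1$, let $t_2\in(t_1,\infty]$ be the first time at which $f(Y)=R_1$.

**Theorem 3.5 (Jumps).** *Let $X$ solve $\dot X=F(X)$ on $[0,t_1]$ and be an inertial arc on $[0,T']$ for every $T'<t_1$. Suppose that $e_0\to0$, and that $X_1=X(t_1)\in\Sigma$ satisfies $a_F<0$ and $a_GD<0$. Put $\sigma=\operatorname{sgn}D(X_1)$, and continue $X$ beyond $t_1$ in one of the following ways.*

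**Case 1 (Landing at equal energy).** *Let $s_*>0$ be the root of $Q(s)=R_1$ nearest to $1$ with $\sigma(s_*-1)>0$. Suppose that $a(P(s_*))>0$, and that $a<\mathcal E$ on the closed segment from $X_1$ to $P(s_*)$. Continue by an inertial arc starting at $P(s_*)$.*

**Case 2 (Full stop).** *Suppose that $Q(s)>R_1$ for $0\le s<1$, so that $\sigma=-1$. Continue by $(Y(t),0)$ until $t_2$. If $t_2<\infty$, continue further by an inertial arc starting from rest at $Y(t_2)$.*

*In both cases, $X^{\lfloor t/h\rfloor}\to X(t)$ locally uniformly for $t\ne t_1$. On the final inertial arc, $\varepsilon^{\lfloor t/h\rfloor}\to0$ as well.*

*Proof.* We first show that the iterates leave a neighborhood of $X_1$ at time $t_1+o(1)$.

Let $U$ be a ball of small radius $\rho$ about $X_1$. Take $\tau\ll\rho$ and $k_0=\lfloor(t_1-\tau)/h\rfloor$. By Theorem 3.1 and Lemma 3.2,
$$X^{k_0}\in U,\qquad a^{k_0}\le C\tau,\qquad \sigma\varepsilon^{k_0}>0.$$
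As long as the iterates remain in $U$ and $kh\le t_1+\rho$, the identity $\varepsilon^k=R^{k+1}/\mathcal E^k-1$ gives $|\varepsilon^k|\le C\rho$. Thus
$$m^k\ge\tfrac12,\qquad \sigma d^k\ge c,\qquad \sigma b^k\le-c,\qquad a_F^k\le-c.$$
By (2.7), with constants independent of $\tau$,
$$\sigma\varepsilon^{k+1}\ge ch^2,\qquad a^{k+1}\le a^k-c(h+|\varepsilon^k|).\tag{3.6}$$

After time $C\tau$ we have $a^k\le-\tau$. From then on, $m^k\ge1+c\tau$ whenever $|\varepsilon^k|\le2c_1\tau$, for a small constant $c_1$. After $O_\tau(\log(1/h))$ further steps, $|\varepsilon^k|$ therefore stays above $c_1\tau$. By (3.6), $a^k$ then loses a fixed amount at each step, which forces an exit from $U$.

Let $n_h$ be the exit index. By Theorem 3.1, any two small values of $\tau$ give the same $n_h$ when $h$ is small. Since $\tau$ is arbitrary, $n_hh\to t_1$.

The variables $y$, $R$ and $v/\|v\|$ change by $O(h)$ per step. Hence $R^{n_h}\to R_1$, and every limit point of $X^{n_h}$ has the form $P(s_0)$ with $0<|s_0-1|\le C\rho$. By (3.6), $a(P(s_0))\le0$. Since $Q''(1)$ has sign $-\sigma$, this implies $\sigma(s_0-1)>0$. It suffices to prove the theorem along subsequences for which $X^{n_h}\to P(s_0)$.

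The step map is continuous at $h=0$. By (2.3), for every fixed $j$,
$$X^{n_h+j}\to P(\phi^j(s_0)),\qquad \phi(s)=\frac{sR_1}{Q(s)},\tag{3.7}$$
where $\phi^j$ is the $j$th iterate of $\phi$.

**Proof for Case 1.** Between $1$ and $s_*$ we have $\phi'=R_1(Q-a\circ P)/Q^2>0$. Both endpoints are fixed by $\phi$, and $\phi(s)-s$ has sign $\sigma$ between them. Therefore $\phi^j(s_0)\to s_*$.

A diagonal argument in (3.7) gives indices $n_h'$ with $n_h'h\to t_1$, $X^{n_h'}\to P(s_*)$ and $R^{n_h'}\to R_1$. Then $\varepsilon^{n_h'}\to0$, and Theorem 3.1 applies from this index.

**Proof for Case 2.** Now $0<\phi(s)<s$ on $(0,1)$, so $\phi^j(s_0)\to0$. We obtain indices with $n_h'h\to t_1$ at which $(y,v,R)\to(y_1,0,R_1)$.

Fix $T<t_2$. As long as $kh\le T$ and $(y^k,v^k,R^k)$ is close to $(Y(kh),0,R_1)$, we have $c\le\xi^{k+1}\le q<1$. Hence
$$\|v^{k+1}\|\le q\|v^k\|+Ch.$$
It follows that $v^k\to0$ and $R^k\to R_1$ uniformly. Equation (2.1c) is then Euler's method for (3.5) with uniform error $o(h)$ per step. Gronwall's inequality proves convergence up to $T$.

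Suppose that $t_2<\infty$. Then $g_2=\nabla f(Y(t_2))\ne0$, by uniqueness for (3.5). The function
$$\chi(v)=-(g_2,v)-\tfrac12\|g_2\|\|v\|$$
is superadditive and positively homogeneous. For small $\tau$, we have $\chi(-g^k)\ge c$ on the time interval $[t_2-2\tau,t_2-\tau]$. On this interval (2.1) gives
$$\chi(v^{k+1})\ge\alpha^k\big(\chi(v^k)+ch\big),\qquad c\le\alpha^k\le q<1.$$
At its last index, therefore, $\chi(v^k)\ge ch-Cq^{\tau/h}>0$.

Thus $v^k$ lies in the cone required for a start from rest at $Y(t_2)$. The error relative to that starting state, including $|\varepsilon^k|$, is $O(\tau)+o(1)$. Apply Theorem 3.1 from this index, and let first $h\to0$ and then $\tau\to0$. ∎

For the relaxed scheme, the limiting equation is
$$\dot X=F(X)-\kappa(X)G(X),\qquad \kappa=\eta\|v\|^2/\mathcal E.\tag{3.8}$$
Along it,
$$\dot x=(1+\kappa)v,\qquad \dot{\mathcal E}=-\eta\|v\|^2(1+a/\mathcal E).$$
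At any state with $a>0$, and in particular during descent, (3.8) dissipates energy faster than (1.2).

**Theorem 3.6 (The relaxed scheme).** *Let $X$ be a nonconstant solution of (3.8), and put $\beta=\mathcal E+a$. Start RVOS with $X^0=X(0)$ and $R^0=\mathcal E^0$.*

**Case 1 (Modified flow).** *If $\beta>0$ on $[0,T]$, then $\max_{kh\le T}\|X^k-X(kh)\|\le Ch$.*

**Case 2 (Jump).** *Suppose that $\beta>0$ on $[0,t_1)$, and that $\beta=0$ and $\dot\beta<0$ at $t_1>0$. Define $Q$ from $X_1=X(t_1)$, and suppose that $Q>R_1$ on $[0,1)$. Then $X^{\lfloor t/h\rfloor}\to(Y(t),0)$ locally uniformly on $(t_1,t_2)$.*

*Proof.* **Proof for Case 1.** Suppose that $R^k=\mathcal E^k$ and that $X^k$ is close to $X(kh)$. Then (2.1b) gives
$$\varepsilon^k=-h\kappa^k+O(h^2\|v^k\|+h^3).$$
By (2.5), the step is Euler's step for (3.8), up to $O(h^2)$. By (2.6),
$$\mathcal E^{k+1}-\mathcal E^k=-h\kappa^k\beta^k-\tfrac32h^2\|g^k\|^2+O(h^2\|v^k\|+h^3)\le-ch\|v^k\|^2-\tfrac32h^2\|g^k\|^2+Ch^3.$$
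The quantity $\|v\|+\|g\|$ is bounded below near the compact arc, so the right side is negative. Thus $R^{k+1}=\mathcal E^{k+1}$. Induction and Gronwall's inequality prove the claim.

**Proof for Case 2.** Take $U$, $\tau$ and $k_0$ as in Theorem 3.5, and put $r^k=\mathcal E^k-R^k\ge0$. By Case 1, $r^{k_0}=0$. While the iterates stay in $U$, we have $r^k+|\beta^k|\le C\rho$, and (2.1b) gives
$$\varepsilon^k=-r^k/\mathcal E^k-h\kappa^k+O(hr^k+h^2).$$
At $X_1$ we have $a/\mathcal E=-1$ and $\kappa>0$. Therefore (2.2), (2.5) and (2.6) give
$$r^{k+1}\ge\tfrac32r^k-h\kappa^k\beta^k-Ch^2,\qquad \beta^{k+1}\le\beta^k-ch+Cr^k.$$

Choose $C_2$ large, independently of $\rho$. Once $r^k\ge C_2\rho h$, it grows by a factor of at least $5/4$ per step. The iterates then leave $U$ within $O(\log(1/h))$ steps.

Until that threshold is reached, $\beta^k$ decreases by at least $ch/2$ per step, provided that $\rho$ is small. After time $C\tau$ we have $\beta^k\le-\tau$, and hence $r^{k+1}\ge\frac32r^k+c\tau h$. The threshold is then reached in a bounded number of steps. Thus the exit index again satisfies $n_hh\to t_1$.

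Since $\xi^{k+1}\le1$, we have $\|v^{k+1}\|\le\|v^k\|+Ch$. All iterates from $k_0$ to $n_h$ therefore lie within $O(\tau)+o(1)$ of $P([0,1])$, where $\mathcal E\ge R_1$. It follows that $R^{n_h}\to R_1$, and that every limit point of $X^{n_h}$ is $P(s_0)$ with $0<s_0<1$.

Along the points $P(\phi^j(s_0))$, and along (3.5) before $t_2$, we have $\mathcal E>R_1$. There (2.2) leaves $R$ unchanged. The argument for Case 2 of Theorem 3.5 now applies up to $t_2$. ∎

## 4. Applications to function optimization

The following examples show that the threshold is sharp, that the limit can decay faster than the flow, and that it can leave a well in which the flow is trapped.

### 4.1. Quadratic functions

Let $f=f^*+\frac12(Hx,x)$, with all eigenvalues of $H$ in $(\eta^2/4,L_\eta)$. Start from rest at any point satisfying (3.3), with $L=\|H\|$.

Along (1.2), the function $\exp(\eta t)\,a(X(t))$ is a finite trigonometric sum, hence almost periodic. It equals $t\|Hx^0\|^2+O(t^2)$, which is negative for small $t<0$. It is therefore negative at some positive times as well. By Theorem 3.4, LLM-VOS fails to converge to (1.2) on every sufficiently long interval, in every dimension.

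In one dimension the limit is explicit. Let $f=f^*+\frac\lambda2x^2$ with $\omega^2=\lambda-\eta^2/4>0$, and start from rest at $x^0<0$. Assume (3.3) with $L=\lambda$, so that (3.4) holds.

The velocity of (1.2) is positive on $(0,\pi/\omega)$. At $\pi/\omega$ it vanishes, and $x>0$. Thus $a=v(v-\lambda x)$ has a first positive zero $t_1<\pi/\omega$. There $v_1=\lambda x_1$, and
$$a_G=(1+\lambda)v_1^2,\qquad a_F=-(1+\eta+\lambda)v_1^2,\qquad D=\tfrac12(L_\eta-\lambda)v_1^2.$$

**Below the threshold.** If $\lambda<L_\eta$, the solution of (2.8) for $t\ge t_1$ is
$$v=\lambda x,\qquad \ell=1+\frac\eta{1+\lambda},\qquad x(t)=x_1\exp\Big(-\frac{\eta\lambda}{1+\lambda}(t-t_1)\Big).$$
By Theorem 3.3, the error on $[0,T]$ has exact order $\delta$ for each $T>t_1$.

The limit does not oscillate. Its decay exponent exceeds the exponent $\eta/2$ of (1.2) exactly when $\lambda>1$. For such $\lambda$, and $\eta$ slightly below $2\sqrt\lambda$, it even exceeds $\sqrt\lambda$, the best exponent of (1.2) over all constant dampings. This compares the limiting curves and is not an iteration-complexity bound.

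**Above the threshold.** If $\lambda>L_\eta$, then $D<0$, and $Q$ is strictly convex with its minimum at $s=1$. Case 2 of Theorem 3.5 applies, and the position jumps from $x_1$ to $y_1=(1+\lambda)x_1$. Hence $L_\eta$ cannot be increased in Theorem 3.4.

Along (1.2), $\dot{\mathcal E}\ge-2\eta(\mathcal E-f^*)$. Therefore
$$f(y_1)-f^*=(1+\lambda)(R_1-f^*)\ge(1+\lambda)\exp(-2\pi\eta/\omega)\big(f(x^0)-f^*\big).\tag{4.1}$$
For large $\lambda$, the objective gap thus rises to about $\lambda$ times its initial value, however small the step. The modified pseudo-energy decreases throughout.

The hypotheses of Case 2 of Theorem 3.6 can also be met on these functions. For $\lambda>4$, take the point with $\lambda x_1=2v_1$ and $f(x_1)=v_1^2/2$. There $\beta=0$, $\dot\beta=-(1+\kappa)\lambda v_1^2<0$, and $Q$ is decreasing on $[0,1]$. It suffices to start RVOS slightly earlier on the solution of (3.8) through this point.

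### 4.2. Double-well functions

The next result concerns the limit $k\to\infty$ at a fixed step size. It places no upper bound on the barrier.

**Theorem 4.1 (Barrier crossing).** *Let $N=1$ and $\eta=1$. Let $f$ be any $C^3$ function such that*
$$f(x)=300+50x^2\ \ (x\le1),\qquad f(x)\ge350\ \ (1\le x\le7),\qquad f(x)=290+\tfrac1{10}(x-40)^2\ \ (x\ge7).$$
*Start from rest at $x^0=-1$, with $R^0=f(x^0)$. The flow (1.2) converges to the local minimizer $0$. There is $h_0=h_0(f)>0$ such that, for every $h\in(0,h_0)$, the LLM-VOS iterates converge to the global minimizer $40$.*

*Proof.* The flow has initial energy $350$. It stays in $[-1,1]$ and converges to $0$.

On its first arc, Section 4.1 applies with $\lambda=100>L_1=12$ and with $300$ in place of $f^*$. Condition (3.3) reads $500<600$. Since $t_1<0.32$,
$$50\exp(-0.64)<R_1-300<50,\qquad y_1^2=2.02\,(R_1-300).$$
Hence $7<y_1<11$.

We have $Q(s)>R_1$ when $y_1-sv_1\in(x_1,1]$, by strict convexity. The same holds when $y_1-sv_1\in[1,y_1]$, because $f\ge350$ on $[1,11]$. Thus Case 2 of Theorem 3.5 applies, and the iterates jump across the barrier to $y_1$.

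The gradient arc moves to the right and reaches the level $R_1>290$ in finite time. The following inertial arc is overdamped, since $f''=1/5<1/4$. Along it $v>0$ and $f'<0$, so $a>0$. Also $2\mathcal E-a\ge580-60/\sqrt5>0$. This arc continues for all time and tends to $(40,0)$.

Put $W^k=(y^k-40,\ v^k)$. We have shown that, for any $\rho>0$ and all small $h$, some index satisfies
$$\|W^k\|\le\rho,\qquad R^k\le290+\rho^2.$$
It remains to control all later indices. While $x^k\ge7$, (2.1) takes the form
$$W^{k+1}=(1-\xi^{k+1})(y^k-40,\ 0)+\xi^{k+1}B_hW^k,\qquad B_h=I+\frac h5\begin{pmatrix}-1&1\\-1&-4\end{pmatrix}+O(h^2).$$
The displayed matrix has symmetric part $\operatorname{diag}(-1,-4)$, so $\|B_h\|\le1-h/10$. Therefore
$$\xi^{k+1}\le1\quad\Longrightarrow\quad\|W^{k+1}\|\le(1-h\xi^{k+1}/10)\|W^k\|.\tag{4.2}$$
If $\xi^{k+1}>1$, then $\mathcal E^k<R^k\le290+\rho^2$. In that case $\|W^k\|\le C\rho$ and $\xi^{k+1}\le2$, so $\|W^{k+1}\|\le3C\rho$. For small $\rho$, induction shows that the iterates stay near $(40,0)$ forever.

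Now fix $h$. By (2.1d), $v^k\to0$. If $\lim R^k>0$, then $\xi^k$ is bounded below. Hence $z^k\to0$, and (2.1a) gives $f'(x^k)\to0$.

If $R^k\to0$, then eventually $\xi^k\le1$, and
$$\frac1{R^{k+1}}-\frac1{R^k}=\frac{h(\xi^{k+1})^2|z^{k+1}|^2}{R^kR^{k+1}}\le\frac{h|z^{k+1}|^2}{(\mathcal E^k)^2}.$$
The right side is bounded, so $1/R^k=O(k)$ and $\sum_k\xi^k=\infty$. Then (4.2) gives $W^k\to0$. In both cases $x^k\to40$. ∎

## 5. Concluding remarks

In LLM-VOS, the multiplier acts on the position without a factor of the step size. As a result, the sign of a truncation error of order $h^2$ selects a change of order one in the trajectory. The small-step limit combines inertial motion with reflection, jumps and gradient arcs. This gives rigorous mechanisms for faster decay and for escape from local minima, neither of which the heavy-ball equation predicts. We do not claim that they account for the particular experiments in [13].

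Theorem 3.4 describes the limit for all time under a curvature bound. For general objectives, Theorems 3.1, 3.3 and 3.5 can be applied successively as long as their hypotheses hold. They do not cover degenerate contacts or landings, a change of sign of $D$ during reflection, or passage through $a=2\mathcal E$, where the parasitic root equals $-1$. Variable damping and the adaptive schemes of [13] also remain to be studied.
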